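# The Minimax Regret of Non-Cooperative Configurable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Non-Cooperative Configurable Markov Decision Process, a configurator repeatedly picks one of $M$ transition models, and an agent with an unknown reward responds optimally. For $S$ states and horizon $H$, Ramponi, Metelli, Concetti and Restelli proved that observing the agent's actions yields bounded regret $O(MS^2H^3\rho)$, where $1\le\rho\le SH$. How much regret is unavoidable? This paper shows that the optimal bounded regret is $\Theta(MSH^2)$. More generally, with $A\le 2^M$ actions, the minimax regret over any number $K$ of episodes is, up to universal constants,
$$H\min\Big\{K,\ \sqrt{MD\log(1+K/D)}+M\log(1+K/M),\ MSH\Big\},\qquad D=SH\log\big(A\min\{M,S\}\big).$$
The upper bound uses actions alone and allows stochastic agents. The lower bound holds even for deterministic agents whose collected rewards are observed without noise.

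## 1 Introduction

Reinforcement Learning usually takes the environment as given, although someone has often designed it. A traffic authority, for example, sets the timing of the lights, and drivers then choose their routes. Configurable Markov Decision Processes (Conf-MDPs) [2] make this design choice part of the model. The designer and the agent may want different things: the authority cares about quiet residential streets, and a driver about arriving early. Ramponi et al. [1] introduced Non-Cooperative Conf-MDPs (NConf-MDPs) for such cases. The configurator does not know the agent's reward, and must find a good configuration by trying some and watching the response.

The main result of [1], Theorem 5.1, is that this can be done with regret
$$O\Big(\min\Big\{H^2\sum_{i:\Delta_i>0}\frac{\log K}{\Delta_i},\ MS^2H^3\rho\Big\}\Big).\tag{1}$$
Here the $\Delta_i$ are the suboptimality gaps, and $\rho\in[1,SH]$ is a price paid for stochastic agents. We know of no later improvement of (1) and of no lower bound for the problem. Moreover, the algorithm behind (1) learns each configuration separately, although all the responses come from one reward function.

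**Contributions** We determine the minimax regret as a function of $K,M,S,A,H$ (Theorem 4.1). The bounds match up to universal constants when $A\le2^M$, and for every $A$ when the agent is deterministic.

- We give an anytime algorithm that keeps the first term of (1) and replaces the second by $5MSH^2$, a gain of order $SH\rho$. It also has regret $O(H\sqrt{MD\log K}+MH\log K)$. Thus, for $K$ polynomial in the problem size, the regret is $\widetilde O(\sqrt{MSH^3}+MH)$ (Section 5.1).
- When noisy agent rewards are also observed, we remove a factor $S^2$ and a $1/\epsilon^2$ term from the second bound of [1] (Section 5.2).
- We prove the matching lower bound by programming the agent's own value iteration to decode many bits from each reward value (Section 6).

All proofs are in Appendix B.

## 2 Preliminaries

A finite-horizon MDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A\ge2$, a transition model $p$, an initial distribution $\mu$, a reward $r:\mathcal S\to[0,1]$ and a horizon $H$. Neither $p$ nor $r$ depends on the step. Policies are Markov and may be stochastic and step-dependent. An episode produces a trajectory $(s_1,a_1,\dots,a_{H-1},s_H)$ with return $\sum_{h=1}^H r(s_h)$.

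We write $pV(s,a)=\sum_{s'}p(s'|s,a)V(s')$ and $\mu V=\sum_s\mu(s)V(s)$. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 3 Non-Cooperative Conf-MDPs

**Definition 3.1** ([1]). *An NConf-MDP is a tuple $(\mathcal S,\mathcal A,\mathcal P,\mu,r_c,r_o,H)$. The set $\mathcal P=\{p_1,\dots,p_M\}$ contains $M\ge2$ transition models, $r_c:\mathcal S\to[0,1]$ is the configurator's reward, and $r_o:\mathcal S\to[0,1]$ is the agent's reward.*

As in [1], we use the Strong Stackelberg convention. In $p_i$ the agent follows a policy $\pi_i$ that maximizes its own expected return and, subject to that, the configurator's. Let $V^i$ be the configurator's resulting expected return, $V^*=\max_iV^i$ and $\Delta_i=V^*-V^i$.

The agent's reward matters only through a finite object. For $r\in\mathbb R^S$, let $Q^{i,r}_{o,h}$ be the optimal Q-function for reward $r$ in $p_i$. The *profile* $f(r)$ is the collection of sets
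$$f_{i,h}(s)=\arg\max_aQ^{i,r}_{o,h}(s,a),\qquad i\in[M],\ h<H,\ s\in\mathcal S.$$
Let $\mathcal F$ be the set of all profiles and $f^*=f(r_o)$. Let $\Delta_Q(r)$ be the smallest positive gap $\max_{a'}Q^{i,r}_{o,h}(s,a')-Q^{i,r}_{o,h}(s,a)$, or $H$ if there is none. We write $\Delta_Q=\Delta_Q(r_o)$.

Each profile $f$ predicts the configurator's values by $V^{i,f}_H=r_c$ and
$$Q^{i,f}_h(s,a)=r_c(s)+p_iV^{i,f}_{h+1}(s,a),\qquad V^{i,f}_h(s)=\max_{a\in f_{i,h}(s)}Q^{i,f}_h(s,a).$$
Let $\mathcal A^{i,f}_h(s)\subseteq f_{i,h}(s)$ be the set of maximizers, and let $V^{i,f}=\mu V_1^{i,f}$.

The suboptimality of a policy is the expected sum of the gaps of its actions. Hence a policy is optimal for the agent exactly when it almost surely stays in the sets $f^*_{i,h}(s)$. The same fact, applied to $r_c$ with actions restricted to these sets, gives
$$V^i=V^{i,f^*},\qquad a_h\in\mathcal A^{i,f^*}_h(s_h)\ \text{ almost surely under }(p_i,\pi_i).\tag{2}$$

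## 4 Problem Formulation

The configurator knows everything except $r_o$ and the policies $\pi_i$. In episode $k$ it selects $I_k\in[M]$, and the agent plays $\pi_{I_k}$. The regret is $\mathrm{Regret}(K)=\sum_{k\le K}\Delta_{I_k}$.

**Agent's Feedback** Under *action feedback* (Af), the configurator sees the trajectory. Under *reward feedback* (Rf), it also sees, at each visited state $s$, a sample in $[0,1]$ with conditional mean $r_o(s)$.

**Minimax Regret** Let $\mathfrak R^{\rm Af}$ and $\mathfrak R^{\rm Rf}$ be the infimum over algorithms of the supremum of $\mathbb E[\mathrm{Regret}(K)]$ over instances with the given $M,S,A,H$. Define
$$G(x)=\sqrt{Mx\log(1+K/x)},\qquad G_0=M\log(1+K/M),\qquad \Phi(x)=\min\{K,\ G(x)+G_0,\ MSH\},$$
$$D=SH\log\big(A\min\{M,S\}\big),\qquad \underline D=SH\log\big(\min\{A,2^M\}\min\{M,S\}\big).$$
The function $G$ is increasing, and $G(cx)\le\sqrt c\,G(x)$ for $c\ge1$.

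**Theorem 4.1** (Minimax regret). *For all $S\ge30$, $H\ge4$, $M,A\ge2$ and $K\ge1$,*
$$H\,\Phi(\underline D)\ \lesssim\ \mathfrak R^{\rm Rf}\ \le\ \mathfrak R^{\rm Af}\ \lesssim\ H\,\Phi(D).$$
*In particular, both minimax regrets are $\asymp H\Phi(D)$ when $A\le2^M$. For every $A$, their supremum over $K$ is $\asymp MSH^2$. If only deterministic agents are allowed, both are $\asymp H\Phi(\underline D)$ for every $A$.*

**Connections with Bandit Algorithms** Treating configurations as arms gives regret of order $H\sqrt{MK}$ [14]. By Theorem 4.1, this cannot be improved while $M\le K\le\underline D$. After $D$ episodes, the agent's actions make the growth at most logarithmic. When $A\le2^M$, the regret reaches its limit $MSH^2$ only once $\log(K/M)$ is of order $SH$.

## 5 Optimistic Configuration Learning

Our algorithm, *Minimax Optimistic Configuration Learning* (MOCL), keeps the outer form of the algorithms of [1]. It computes several optimistic indices for each configuration and trusts the smallest. The indices themselves are different.

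### 5.1 Action Feedback

**An index that is always optimistic** Given a list $\mathcal T$ of trajectories from $p_i$, let $O_h(s)$ be the set of actions seen at $(s,h)$. Put $\widetilde V_H=r_c$, $\widetilde Q_h(s,a)=r_c(s)+p_i\widetilde V_{h+1}(s,a)$ and
$$\widetilde V_h(s)=\begin{cases}\min_{a\in O_h(s)}\widetilde Q_h(s,a)&\text{if }O_h(s)\neq\emptyset,\\ \max_{a\in\mathcal A}\widetilde Q_h(s,a)&\text{otherwise.}\end{cases}\tag{3}$$
Let $\widetilde V^i(\mathcal T)=\mu\widetilde V_1$. We write $\widetilde V^i_k$ when $\mathcal T$ holds the trajectories from $p_i$ before episode $k$. The algorithm of [1] stores only the first action seen at $(s,h)$. Taking the minimum over all observed actions is what removes $\rho$.

**Lemma 5.1.** *Almost surely $\widetilde V^i(\mathcal T)\ge V^i$, and adding trajectories never increases $\widetilde V^i(\mathcal T)$. If $\mathcal T$ consists of $t$ independent trajectories, then $\mathbb E[\widetilde V^i(\mathcal T)]-V^i\le SH^2/(t+1)$.*

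**An index that links the configurations** Fix a profile $f$ and consider episode $k$. Let $\sigma$ be the first step $h<H$ with $a_h\notin\mathcal A^{I_k,f}_h(s_h)$. If such a step exists, we say that $f$ is *refuted*. Otherwise we set $\sigma=H$. Define the correction
$$z^f_k=\sum_{h=\sigma}^Hr_c(s_h)-V^{I_k,f}_\sigma(s_\sigma).$$
It satisfies $|z^f_k|\le H$, and it vanishes unless $f$ is refuted.

Let $\nu$ be a distribution with full support on $\mathcal F$. Let $\nu_k$ be $\nu$ conditioned on the set $\mathcal F_k$ of profiles not refuted before episode $k$. Put
$$Y_k=\sum_f\nu_k(f)\big(V^{I_k,f}+z_k^f\big),\qquad Z_k=\frac1H\sum_f\nu_k(f)z^f_k.\tag{4}$$
The next lemma says that $Y_k$ is unbiased, and that all episodes and all configurations share one finite noise budget.

**Lemma 5.2.** *Given the past and $I_k$, the mean of $Y_k$ is $V^{I_k}$. Almost surely, $|Z_k|\le1$ and $\sum_{k\ge1}Z_k^2\le\Gamma:=\log(1/\nu(f^*))$.*

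**Lemma 5.3.** *There is a distribution $\nu$, depending only on $\mathcal P$ and $H$, such that for every $r_o$ both $\Gamma\le1+M+5D$ and $\Gamma\lesssim S\log(2H/\Delta_Q)$.*

We use this $\nu$ from now on. Suppose $p_i$ was played $t$ times before episode $k$. Let $\overline Y_{i,k}$ be the average of $Y_j$, and $W_{i,k}$ the sum of $Z_j^2$, over those episodes. Let $\Lambda_t=\{\lambda\in\{\frac12,\frac14,\dots\}:4\lambda^2t\ge1\}$. For thresholds $\ell_k(\lambda)$, define
$$U^i_k=\overline Y_{i,k}+\frac Ht\min_{\lambda\in\Lambda_t}\Big(\lambda W_{i,k}+\frac{\ell_k(\lambda)}\lambda\Big),\tag{5}$$
with $U^i_k=+\infty$ if $t=0$.

---

**Algorithm 1** MOCL

1. **Input:** $\mathcal S,\mathcal A,\mathcal P,\mu,r_c,H$ and thresholds $\ell_k$.
2. **For** $k=1,2,\dots$:
   - Compute $\widetilde V^i_k$ by (3) and $U^i_k$ by (5) for all $i$.
   - Play $I_k\in\arg\max_i\min\{\widetilde V^i_k,U^i_k\}$ and observe the trajectory.
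   - Compute $Y_k$ and $Z_k$ by (4), then discard the refuted profiles.

---

**Regret Guarantees** The first guarantee requires no knowledge of $K$, $\Delta_i$ or $\Delta_Q$.

**Theorem 5.1** (Anytime regret of MOCL). *Let $\ell_k(\lambda)=3\log(2k)$ and $D_Q=\min\{D,\ S\log(2H/\Delta_Q)\}$. There is a universal constant $C$ such that, for every NConf-MDP and every $K$,*
$$\mathbb E[\mathrm{Regret}(K)]\le\min\Big\{CH^2\!\!\sum_{i:\Delta_i>0}\!\frac{\log 2K}{\Delta_i},\ \ CH\big(\sqrt{MD_Q\log2K}+M\log2K\big),\ \ 5MSH^2\Big\}.$$
*Playing $\arg\max_i\widetilde V^i_k$ alone, which takes polynomial time, gives expected regret at most $4MSH^2$.*

When $K$ is known, smaller thresholds give the exact logarithms. Let $D'=\min\{D,K\}$ and $L=\log(1+K/D')$. Let $\lambda_*$ be the largest element of $\{\frac12,\frac14,\dots\}$ that does not exceed $\sqrt{ML/D'}$.

**Theorem 5.2** (Tuned regret of MOCL). *Let $K\ge M$. Set $\ell_k(\lambda)=\log(e+K\lambda^2/M)$ for $\lambda\ge\lambda_*$, and $\ell_k(\lambda)=+\infty$ otherwise. Then*
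$$\mathbb E[\mathrm{Regret}(K)]\lesssim H\big(G(D)+G_0\big).$$
*For deterministic agents, a polynomial-time variant satisfies this bound with $MSH$ in place of $D$.*

### 5.2 Reward Feedback

Theorem 4.1 shows that observing rewards does not improve the minimax rate wherever our bounds match. It does help under the coverage condition of [1].

**Assumption 1.** *For every $i$ and $s$, there is a step $h$ at which $s_h=s$ has probability at least $\epsilon>0$ under $(p_i,\pi_i)$.*

Keep the first reward sample of each state in each episode. Let $N_k(s)$ be the number of these samples before episode $k$, and let $\widehat r_k(s)$ be their mean (zero if there are none). Define
$$\mathcal C_k=\big\{r\in\mathbb R^S:\ 2N_k(s)\big(r(s)-\widehat r_k(s)\big)^2\le\log(2Sk^3)\ \text{ for all } s\big\}.$$
Following the idea of the reward-feedback algorithm of [1], we add the index $\max_{r\in\mathcal C_k}V^{i,f(r)}$ to the minimum in Algorithm 1.

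**Theorem 5.3** (Regret with reward feedback). *Let $\Delta=\max_i\Delta_i$. With the additional index, the bounds on MOCL in Theorem 5.1 hold up to an additive $2\Delta$. Under Assumption 1, also*
$$\mathbb E[\mathrm{Regret}(K)]\lesssim\Delta\,\frac{H^2}{\epsilon\Delta_Q^2}\log\frac{2SH^2}{\epsilon\Delta_Q^2}.$$

Up to logarithms, the corresponding term in [1, Theorem 5.2] is $\Delta\big(S^2H^2/(\epsilon\Delta_Q^2)+1/\epsilon^2\big)$.

## 6 Lower Bound

A lower bound must overcome the structure that MOCL exploits. The agent has only $S$ reward parameters, so its decisions at different steps and in different configurations cannot simply be declared independent. We first solve a problem in which they are independent, and then realize that problem with a rational agent.

A *test problem of size $n$* has $M$ arms and a set $X$ of $n$ tests. The learner knows probabilities $q_x$ with $\sum_xq_x\le1$, weights $\omega_x\in[H/(16n),H/(2n)]$, and a value $v\in[0,H-1]$. It does not know a pattern $b\in\{0,1\}^{[M-1]\times X}$.

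- Arm $M$ has value $v$ and reveals nothing.
- Arm $i<M$ has value $V^i=\sum_x\omega_xb_{i,x}$. A pull reveals $(x,b_{i,x})$ with probability $q_x$, and reveals nothing with the remaining probability.

The problem is *dense* if every pattern is allowed. It is *sparse* if the allowed patterns are those with at most one nonzero row.

**Lemma 6.1.** *Let $H\ge4$ and $n\le K$. For any $q$ and $\omega$, the value $v$ can be chosen so that the minimax regret of the test problem is*

1. *$\gtrsim H\min\{Mn,\ K2^{-n}\}$ in the sparse case;*
2. *$\gtrsim H\sqrt{L/n}\,\min\{Mn,\ Ke^{-3L}\}$ in the dense case, for any given integer $1\le L\le\lceil n/2\rceil$.*

From here on, "power of two" means one of $1,2,4,\dots$. Let $m$ and $T$ be the largest powers of two with $m\le S/30$ and $T\le H/2-1$. Then $mT\asymp SH$.

**Lemma 6.2.** *Let $n\le K$ be a power of two. The sparse bound of Lemma 6.1 holds for $\mathfrak R^{\rm Rf}$ if $n\le mT$. The dense bound holds for $\mathfrak R^{\rm Rf}$ if, for some power of two $w\le m$,*
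$$Mn\le mT\min\{M/w,\ \lfloor\log_2(wA)\rfloor\}.$$
*In both cases the hard instances have deterministic agents.*

In the construction, each of $m$ rewards stores $T$ digits. A part of the MDP that is almost never visited makes every step of value iteration read one more digit. The agent's choices in the visible part display the bits of these digits.

## 7 Related Works

The closest work is [1], from which we take the model, the two feedback types and the use of optimistic value iteration. Maran et al. [4] study online configuration over a continuous decision space under a different protocol. Bai et al. [5] give sample complexity bounds for games in which each leader action defines an MDP for the follower. Regret in dynamic leader-follower games is studied in [6, 7]. Reboul et al. [8] obtain bounded regret by version-space optimism in a single-agent problem with noiseless constraint feedback. None of these gives the minimax regret of NConf-MDPs.

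The upper bounds build on several known ideas. The correction $z_k^f$ is a control variate, in the spirit of doubly robust evaluation [11]. Its total size is bounded by the halving argument [10]. Wei and Luo [9] obtain bandit regret $O(\sqrt{M\mathcal E\log K}+M\log K)$ from predictions with total squared error $\mathcal E$, which is the shape of the middle term of Theorem 5.1. Our contribution there is to show that rationality of the agent supplies a bounded $\mathcal E$ despite random transitions. Lemma 5.1 uses the leave-one-out count behind the sampling lemma of [12]. The exponential inequality behind (5) appears in [13], and the two threshold choices follow UCB1 [3] and MOSS [14].

Counting sign patterns layer by layer, and extracting bits from real parameters, are the standard tools for bounding the VC dimension of neural networks [15, 16, 17]. The gapped digit encoding comes from [18]. Balaji et al. [19] showed that value iteration can simulate iterated $(\max,+,-)$ programs, using an offset for subtraction, and derived computational hardness. Lemma 6.2 uses a simulation of this kind for a statistical lower bound.

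## 8 Conclusions

We have determined the minimax regret of learning a configuration against a best-responding agent. Its limiting value is $\Theta(MSH^2)$, whether or not the agent randomizes. Before that limit is reached, the agent's actions alone let the configurator share information across configurations. The cost of learning the agent is then governed by $D=SH\log(A\min\{M,S\})$.

### Limitations and Societal Impact

For stochastic agents with $A>2^M$, our finite-$K$ bounds may differ by a factor $O(\sqrt{(\log A)/M})$. The index (5) sums over exponentially many profiles, and we do not claim that it can be computed efficiently. The hard instances have very small agent gaps $\Delta_Q$, and Theorem 5.1 gives a better bound when these gaps are large. The work is theoretical and contains no experiments. Methods for steering an agent could be used against that agent's interests.

# A Notation

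| Symbol | Meaning |
|---|---|
| $V^i,\ V^*,\ \Delta_i$ | Configurator's return in $p_i$, its maximum, and the gap |
| $i^*$ | A fixed optimal configuration |
| $\mathcal F,\ f^*$ | Set of profiles and the true profile |
| $\widetilde V^i_k,\ U^i_k$ | The indices (3) and (5) |
| $W_{i,k},\ \Gamma$ | Noise accumulated in $p_i$ and the total noise budget |
| $G,\ G_0,\ \Phi,\ D,\ \underline D$ | Rates and dimensions of Section 4 |

# B Missing Proofs

## B.1 Proofs of Section 5.1

**Proof of Lemma 5.1.** By (2), every $a\in O_h(s)$ satisfies $Q^{i,f^*}_h(s,a)=V^{i,f^*}_h(s)$. Backward induction in (3) then gives $\widetilde V_h\ge V^{i,f^*}_h$. Adding a trajectory either enlarges a set over which we minimize or replaces a maximum by a minimum. So monotonicity also follows by backward induction.

Say that a trajectory *violates* $\mathcal T$ if $\widetilde Q_h(s_h,a_h)<\widetilde V_h(s_h)$ for some $h<H$, with the tables computed from $\mathcal T$. Fix $\mathcal T$ and put $e_h=\widetilde V_h-V_h^{i,f^*}$. Then $0\le e_h\le H$ and $e_H=0$.

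For a fresh trajectory, let $\sigma$ be the first step of violation, or $H$ if there is none. The event $\{h<\sigma\}$ is determined by the trajectory up to $a_h$. On this event, (2) gives
$$e_h(s_h)\le\widetilde Q_h(s_h,a_h)-Q^{i,f^*}_h(s_h,a_h)=p_ie_{h+1}(s_h,a_h).$$
Summing over $h<\sigma$ and taking expectations,
$$\widetilde V^i(\mathcal T)-V^i\le\mathbb E[e_\sigma(s_\sigma)\mid\mathcal T]\le H\Pr(\text{a fresh trajectory violates }\mathcal T\mid\mathcal T).\tag{6}$$

Now take any $t+1$ trajectories and compute the tables from all of them. For each visited pair $(s,h)$, mark one trajectory whose action there attains the minimum in (3). At most $SH$ trajectories are marked.

Deleting an unmarked trajectory leaves the tables unchanged, by backward induction. In these tables every observed action has $\widetilde Q_h\ge\widetilde V_h$. Hence an unmarked trajectory does not violate the other $t$. By exchangeability, the last of $t+1$ independent trajectories violates the first $t$ with probability at most $SH/(t+1)$. Taking expectations in (6) completes the proof. ∎

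**Proof of Lemma 5.2.** Condition on the past and on $I_k=i$, and fix $f$. By telescoping,
$$\sum_{h=1}^Hr_c(s_h)-z^f_k=V_1^{i,f}(s_1)+\sum_{h<H}\mathbb 1\{h<\sigma\}\Big(r_c(s_h)+V^{i,f}_{h+1}(s_{h+1})-V^{i,f}_h(s_h)\Big).$$
The event $\{h<\sigma\}$ is determined by the trajectory up to $a_h$, and it implies $a_h\in\mathcal A^{i,f}_h(s_h)$. So each term of the last sum has mean zero, and $V^i-\mathbb E[z^f_k]=V^{i,f}$. The distribution $\nu_k$ depends only on the past, so averaging over it gives the first claim.

Since $z^f_k=0$ unless $f$ is refuted,
$$|Z_k|\le1-\frac{\nu(\mathcal F_{k+1})}{\nu(\mathcal F_k)}\le\min\Big\{1,\ \log\frac{\nu(\mathcal F_k)}{\nu(\mathcal F_{k+1})}\Big\}.$$
By (2), $f^*$ is never refuted. The logarithms therefore sum to at most $\Gamma$, and $Z_k^2\le|Z_k|$. ∎

Call a map from $\mathbb R^S$ to a finite set *conic* if each of its level sets is defined by finitely many homogeneous linear equations and strict inequalities.

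**Lemma B.1.** *Let $g_1,\dots,g_N$ be conic, and write $g_J=(g_j)_{j\in J}$. Then $g_{[N]}$ takes at most $\sum_{|J|=\min\{N,S\}}|\mathrm{range}(g_J)|$ values.*

*Proof.* We may assume $N>S$. Fix a defining system for each level set, and replace each "$>0$" by "$\ge1$". For a value $y$ of $g_{[N]}$, this gives closed convex sets $C_j\subseteq g_j^{-1}(y_j)$. By scaling, they have a common point. Let $r_y$ be their unique common point of least Euclidean norm.

We claim that $r_y$ is also the least-norm point of $\bigcap_{j\in J}C_j$ for some $J$ of size $S$. This is clear if $r_y=0$. Otherwise, the sets $C_j$ and the open ball $\{r:\|r\|<\|r_y\|\}$ have empty intersection. Helly's theorem states that a finite family of convex sets in $\mathbb R^S$ with empty intersection has a subfamily of at most $S+1$ sets with empty intersection. Such a subfamily must contain the ball. Its other members, completed arbitrarily to $S$ sets, give $J$.

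Thus $(J,y_J)$ determines $r_y$, and $r_y$ determines $y=g_{[N]}(r_y)$. ∎

**Proof of Lemma 5.3.** *Counting all profiles.* The part of $f(r)$ that concerns one configuration is a conic map. Indeed, given candidate sets $f_{i,h}(s)$, choose a deterministic policy inside them. Its Q-values are linear in $r$. By backward induction, $r$ produces the candidate sets exactly when they are the sets of maximizers of these linear Q-values.

Let $J$ be a set of $j_0=\min\{M,S\}$ configurations. Once their sets at all steps after $h$ are fixed, their optimal Q-values at step $h$ are fixed linear forms in $r$. The sets at step $h$ are then determined by the signs of $N=j_0S\binom A2\ge S$ linear forms. The sign of a linear form is conic, so by Lemma B.1 the number of possibilities is at most
$$3^S\binom NS\le(3eN/S)^S\le(5j_0A^2)^S\le(j_0A)^{5S}.$$
Multiplying over the steps, the configurations in $J$ have at most $e^{5D}$ joint profiles. Applying Lemma B.1 again, now to the $M$ configurations, gives $|\mathcal F|\le2^Me^{5D}$.

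*Counting profiles with large gaps.* Each gap is $2H$-Lipschitz in $r$ for the maximum norm. Therefore
$$\|r'-r\|_\infty<\Delta_Q(r)/(2H)\quad\Longrightarrow\quad f(r')\subseteq f(r)\ \text{ set by set}.\tag{7}$$
For $j\ge1$, let $\mathcal F^{(j)}$ be the set of profiles of rewards $r\in[0,1]^S$ with $\Delta_Q(r)\ge H2^{-j}$. It contains $f(0)$. By (7), two such rewards in the same half-open cube of side $2^{-j-1}$ have the same profile. So $|\mathcal F^{(j)}|\le(2^{j+1}+1)^S$.

*The distribution.* Set $\mathcal F^{(0)}=\mathcal F$ and $\nu=\sum_{j\ge0}2^{-j-1}\mathrm{Unif}(\mathcal F^{(j)})$. The term $j=0$ gives the first bound. The term $j=\lceil\log_2(2H/\Delta_Q)\rceil$ gives the second. ∎

**Lemma B.2.** *For each $i$ and $\lambda\in(0,\frac12]$ there are random variables $\xi^\pm_i(\lambda)\ge0$ with $\Pr(\xi^\pm_i(\lambda)>x)\le e^{-x}$ and the following property. If $p_i$ was played $t\ge1$ times before episode $k$, then*
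$$\pm\frac tH\big(\overline Y_{i,k}-V^i\big)\le\lambda W_{i,k}+\frac{\xi_i^\pm(\lambda)}\lambda.$$

*Proof.* Let $\mathbb E_j$ denote expectation given $I_j$ and the episodes before $j$. By Lemma 5.2, $(Y_j-V^{I_j})/H=Z_j-\mathbb E_jZ_j$. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$,
$$\mathbb E_j\exp(\pm\lambda Z_j-\lambda^2Z_j^2)\le1\pm\lambda\mathbb E_jZ_j\le\exp(\pm\lambda\mathbb E_jZ_j).$$
Put $X^\pm_k=\sum_{j<k:I_j=i}\big(\pm\lambda(Y_j-V^i)/H-\lambda^2Z_j^2\big)$. Then $e^{X^\pm_k}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^x$ with probability at most $e^{-x}$. Take $\xi_i^\pm(\lambda)=\sup_kX_k^\pm$. ∎

**Proof of Theorem 5.1.** Let $M_+$ be the number of suboptimal configurations. We may assume $M_+\ge1$. Write $\ell_k=3\log(2k)$. Let $E_k$ be the event that, for all $\lambda\in\Lambda_k$, we have $\xi^-_{i^*}(\lambda)\le\ell_k$ and $\xi^+_i(\lambda)\le\ell_k$ for every suboptimal $i$. Since $|\Lambda_k|\le k$,
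$$\sum_k\Pr(\neg E_k)\le(M_++1)\sum_k\frac1{8k^2}\le M_+.$$
So the episodes in which $E_k$ fails contribute at most $HM_+$ to the expected regret. On $E_k$, both indices of $i^*$ are at least $V^*$, and hence so are both indices of $I_k$.

Fix a suboptimal $i$. Consider the last episode $k\le K$ in which $I_k=i$ and $E_k$ holds, if there is one. Let $t$ be the number of earlier plays of $p_i$. The remaining regret due to $i$ is at most $(t+1)\Delta_i$.

*Third term.* Draw in advance an i.i.d. sequence of trajectories from $(p_i,\pi_i)$, to be revealed by the successive plays of $p_i$. Let $\tau_i$ be the length of the shortest prefix $\mathcal T$ with $\widetilde V^i(\mathcal T)<V^*$. By monotonicity, $t+1\le\tau_i$.

Cut the sequence into blocks of length $t_i=\lfloor2SH^2/\Delta_i\rfloor$. By Lemma 5.1 and Markov's inequality, a single block $\mathcal T$ has $\widetilde V^i(\mathcal T)\ge V^*$ with probability at most $SH^2/((t_i+1)\Delta_i)\le\frac12$. By monotonicity, $\tau_i>jt_i$ requires this for each of the first $j$ blocks, which are independent. Thus $\mathbb E\tau_i\le2t_i$ and $\Delta_i\mathbb E\tau_i\le4SH^2$.

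The total is at most $4M_+SH^2+HM_+\le5MSH^2$. If only $\widetilde V$ is used, the events $E_k$ are not needed, and the bound is $4MSH^2$.

*First and second terms.* Suppose $t\ge1$, and write $W=W_{i,k}\le t$. From $U^i_k\ge V^*$ and Lemma B.2,
$$t\Delta_i\le2H\min_{\lambda\in\Lambda_t}(\lambda W+\ell_k/\lambda).$$
If $W\le4\ell_k$, take $\lambda=\frac12$, which bounds the minimum by $4\ell_k$. Otherwise take the dyadic $\lambda\in(\frac12\sqrt{\ell_k/W},\sqrt{\ell_k/W}]$. It lies in $\Lambda_t$ because $4\lambda^2t>\ell_kt/W\ge1$, and it bounds the minimum by $3\sqrt{W\ell_k}$. In both cases,
$$t\Delta_i\le6H\sqrt{W\ell_K}+8H\ell_K.\tag{8}$$
Using $W\le t$ and $\Delta_i\le H$ in (8) gives $t\Delta_i\le144H^2\ell_K/\Delta_i$. This proves the first term.

By Lemma 5.2, the values $W$ of the different configurations sum to at most $\Gamma$. Summing (8) with the Cauchy–Schwarz inequality gives
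$$\mathbb E[\mathrm{Regret}(K)]\le6H\sqrt{M\Gamma\ell_K}+8MH\ell_K+2MH.$$
Lemma 5.3 gives $\Gamma\lesssim M+D_Q$, and the second term follows. ∎

**Proof of Theorem 5.2.** Write $\ell(\lambda)$ for the threshold, and let $\ell_*=\ell(\lambda_*)\ge1$. Sums over $\lambda$ range over dyadic $\lambda\in[\lambda_*,\frac12]$, so $\sum_\lambda1/\lambda\le2/\lambda_*$. Define
$$u=\sum_\lambda4\lambda\big(\xi^-_{i^*}(\lambda)-\ell(\lambda)\big)_+.$$
The positive part has mean at most $e^{-\ell(\lambda)}\le M/(K\lambda^2)$. Hence $K\,\mathbb Eu\le8M/\lambda_*$.

For $\lambda\in\Lambda_t$ we have $1/(\lambda t)\le4\lambda$. Lemma B.2, applied at the minimizer in (5), therefore gives $U^{i^*}_k\ge V^*-Hu$ for all $k$. Since also $\widetilde V^{i^*}_k\ge V^*$, the played configuration always satisfies $U^{I_k}_k\ge V^*-Hu$.

Consider the last play of $p_i$, in episode $k\le K$, and suppose it follows $t\ge1$ earlier plays. Let $\lambda$ be the smallest element of $\Lambda_t$ with $\lambda\ge\lambda_*$. By Lemma B.2,
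$$\frac{t\Delta_i}H\le tu+2\lambda W_{i,k}+\frac{\ell(\lambda)}\lambda+\frac{\xi_i^+(\lambda)}\lambda.$$
We bound the last three terms in turn.

- If $\lambda>\lambda_*$, then $\lambda/2\notin\Lambda_t$, so $\lambda W_{i,k}\le\lambda t<1/\lambda$. In all cases, $\lambda W_{i,k}\le\lambda_*W_{i,k}+1/\lambda_*$.
- With $x=\lambda/\lambda_*\ge1$, we have $\ell(\lambda)/\lambda\le(\ell_*+2\log x)/(x\lambda_*)\le(\ell_*+1)/\lambda_*$.
- The last term is at most $\sum_{\lambda'}\xi^+_i(\lambda')/\lambda'$, whose mean is at most $2/\lambda_*$.

Summing over $i$ and adding the last plays,
$$\frac{\mathbb E[\mathrm{Regret}(K)]}H\le M+2\lambda_*\min\{\Gamma,K\}+\frac{M(\ell_*+13)}{\lambda_*}\lesssim\lambda_*D'+\frac{M\ell_*}{\lambda_*}.$$
The last step uses $\min\{\Gamma,K\}\le1+M+5D'$.

We have $\lambda_*D'\le\sqrt{MD'L}=G(D')\le G(D)$. If $\lambda_*=\frac12$, then $M\ell_*/\lambda_*\le2M\log(e+K/M)\lesssim G_0$. Otherwise $\lambda_*>\frac12\sqrt{ML/D'}$. Also $\ell_*\le\log(e+LK/D')\le2L$, because $L\le K/D'$ and $K/D'\ge1$. Hence $M\ell_*/\lambda_*\le4G(D')$. This proves the bound.

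For a deterministic agent, replace the average over profiles in (4) by one deterministic policy that agrees with all actions seen so far in $p_{I_k}$. Use its value function for $r_c$ in place of $V^{I_k,f}$, and let $\sigma$ be the first step at which the agent deviates from it. The proof of unbiasedness in Lemma 5.2 is unchanged. Now $Z_k\ne0$ requires a first visit to some triple $(i,s,h)$, so $\sum_kZ_k^2\le MSH$. The argument above applies with $MSH$ in place of both $\Gamma$ and $D$. ∎

## B.2 Proofs of Section 5.2

**Proof of Theorem 5.3.** The Azuma–Hoeffding inequality, with a union bound over $s$ and the value of $N_k(s)$, gives $\Pr(r_o\notin\mathcal C_k)\le k^{-2}$. When $r_o\in\mathcal C_k$, the new index of $i^*$ is at least $V^*$. Adding this event to $E_k$ in the proof of Theorem 5.1 costs at most $\Delta\sum_kk^{-2}\le2\Delta$.

Now let Assumption 1 hold, and put $x=H^2/(\epsilon\Delta_Q^2)\ge1/\epsilon$. There is $k_0\lesssim x\log(2Sx)$ such that $k-1>16x\log(2Sk^3)$ for all $k>k_0$. Fix such a $k$.

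Each episode visits $s$ with conditional probability at least $\epsilon$. By Chernoff's bound,
$$\Pr\big(N_k(s)<(k-1)\epsilon/2\big)\le e^{-(k-1)\epsilon/8}\le(2Sk^3)^{-2}.$$
So, with probability $1-O(k^{-2})$, all counts are at least $(k-1)\epsilon/2$, $r_o\in\mathcal C_k$, and $U^{i^*}_k\ge V^*$. On this event every $r\in\mathcal C_k$ satisfies
$$\|r-r_o\|_\infty\le2\sqrt{\frac{\log(2Sk^3)}{(k-1)\epsilon}}<\frac{\Delta_Q}{2H}.$$
By (7), $f(r)\subseteq f^*$, and hence $V^{i,f(r)}\le V^i$. Every suboptimal configuration then has an index below $V^*$, while all three indices of $i^*$ are at least $V^*$. So episode $k$ has no regret. The total is at most $\Delta(k_0+O(1))$. ∎

## B.3 Proofs of Section 6

**Proof of Lemma 6.1.** Let $N_i$ be the total number of pulls of arm $i$.

*Sparse case.* Put $v=\delta=H/64$, and let $P_0$ be the law of the history under the zero pattern. If $P_0(N_i>n/2)\ge\frac12$ for all $i<M$, the expected regret is at least $(M-1)n\delta/4$.

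Otherwise, fix $i<M$ with $P_0(N_i\le n/2)>\frac12$. To each history in this event, associate the pattern whose ones are exactly the unrevealed tests of row $i$. The history has the same probability under this pattern as under $P_0$. Under this pattern $V^i\ge H/32=2\delta$, while all other arms have value at most $\delta$. So the history has regret at least $(K-n/2)\delta\ge K\delta/2$.

Summing over histories, the expected regrets of the $2^n$ patterns supported on row $i$ add up to at least $K\delta/4$. One of them is at least $2^{-n}K\delta/4$.

*Dense case.* Put
$$\delta=2^{-9}H\sqrt{L/n},\qquad n_0=2^{-17}n,\qquad \bar v=\tfrac12\sum_x\omega_x,\qquad v=\bar v+\delta\le H-1.$$
Then $V^i=\bar v+\sum_x\omega_x(b_{i,x}-\frac12)$. Call a row *low* if its value is at most $\bar v$. By symmetry, at least half of all rows are low.

Under $P_0$, draw the rows independently and uniformly among the low rows. Under $P_i$, do the same, except that row $i$ is uniform among all rows. As laws of the pattern and the history, $P_i\ge P_0/2$.

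If $P_0(N_i>n_0)\ge\frac12$ for all $i<M$, the expected regret under $P_0$ is at least $(M-1)n_0\delta/2$. Otherwise, fix $i<M$ with $P_i(N_i\le n_0)\ge\frac14$.

Under $P_i$, given the history at any time, the unrevealed bits of row $i$ are independent fair coins. Let $R$ be the sum of $\omega_x(b_{i,x}-\frac12)$ over the distinct tests revealed in the first $\min\{N_i,\lfloor n_0\rfloor\}$ pulls of $i$. It is the final value of a martingale with at most $n_0$ nonzero increments, each of size at most $H/(4n)$. So $\mathbb ER^2\le n_0(H/4n)^2\le\delta^2/8$. By Chebyshev's inequality,
$$P_i(N_i\le n_0,\ R\ge-\delta)\ge\tfrac18.$$

Condition on a history in this event. At least $\lceil n/2\rceil$ bits of row $i$ are unrevealed. Split them into $L$ groups, each of size at least $n/(4L)$. The contribution $\chi$ of one group to $V^i-\bar v$ is a weighted sum of independent random signs. Its standard deviation $\varsigma$ is at least $H/(64\sqrt{nL})$, and $\mathbb E\chi^4\le3\varsigma^4$. The Paley–Zygmund inequality gives
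$$\Pr(\chi^2\ge\varsigma^2/4)\ge(3/4)^2\,\varsigma^4/\mathbb E\chi^4\ge3/16.$$
By symmetry, $\Pr(\chi\ge\varsigma/2)\ge3/32>e^{-3}$.

The groups are independent. So with conditional probability at least $e^{-3L}$ they contribute at least $H\sqrt{L/n}/128=4\delta$ in total. Then $V^i\ge\bar v+3\delta$, while every other arm has value at most $\bar v+\delta$. The regret is then at least $2\delta(K-n_0)\ge K\delta$. Hence the expected regret under $P_i$ is at least $e^{-3L}K\delta/8$. ∎

**Proof of Lemma 6.2.** In the sparse case, take $w=1$.

*Step 1: value iteration runs a machine.* A *machine* has inputs $1,\theta_0,\theta_1,\dots,\theta_m\in[0,1]$ and a vector $x_t$, $t\ge1$, with two kinds of coordinates.

- Each input $\theta$ has a *pulse*, equal to $\theta$ at $t=1$ and to $0$ afterwards.
- A *register* $j$ satisfies $x_1(j)=0$ and $x_{t+1}(j)=\max_{a\in\mathcal A}\varphi_{j,a}(x_t)$. The $\varphi_{j,a}$ are linear forms whose coefficients do not depend on the inputs.

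We embed a machine in a set $\mathcal H$ of states. It contains an absorbing state $\bot$, a reference state $\circ$, and one state for each register. For each input $\theta$ it also contains two states with deterministic transitions $u'_\theta\to u_\theta\to\bot$. We set $r_o(u_\theta)=\theta$, and $r_o=0$ at every other state of the MDP.

Let $\mathbf e_s$ be the unit vector of state $s$. Attach $\mathbf e_{u_\theta}-\mathbf e_{u'_\theta}$ to the pulse of $\theta$, and $\mathbf e_j-\mathbf e_\circ$ to register $j$. By linearity, this attaches to every linear form $\varphi$ a vector $c_\varphi\in\mathbb R^{\mathcal H}$ whose entries sum to zero.

Let $\upsilon$ be the uniform distribution on $\mathcal H$. From $\circ$, the next state has law $\upsilon$. From register $j$ under action $a$, it has law $\upsilon+\kappa c_{\varphi_{j,a}}$. We choose $\kappa>0$ so small that $\upsilon+\kappa c_\varphi$ is a distribution for each of the finitely many forms used in the proof.

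Let $J_t(s)$ be the agent's optimal value with $t$ rewards left to collect. We claim that
$$\langle c_\varphi,J_t\rangle=\kappa^{t-1}\varphi(x_t)\qquad\text{for all }\varphi\text{ and all }t\ge1.\tag{9}$$
It suffices to check coordinates. For a pulse, $J_t(u_\theta)-J_t(u_\theta')=\theta\,\mathbb 1\{t=1\}$. For a register, both sides vanish at $t=1$, and by induction
$$J_{t+1}(j)-J_{t+1}(\circ)=\kappa\max_a\langle c_{\varphi_{j,a}},J_t\rangle=\kappa^tx_{t+1}(j).$$

*Step 2: iterating piecewise linear functions.* Call a sequence of the form $\varphi(x_t)$ a *signal*. The constant $1$ is a signal: it is the pulse of the input $1$ plus a register that stores the previous value of this sum. Hence affine functions of signals are signals.

A continuous piecewise linear $g:\mathbb R\to\mathbb R$ with $N$ breakpoints is an affine function plus $N$ terms of the form $\alpha(y-y')_+$. Group the terms with the same sign of $\alpha$, at most $A-1$ to a group. Up to sign, each group is a maximum of at most $A$ affine functions. So $g$ is a signed sum of at most $N/(A-1)+3$ such maxima.

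Given a signal $y_t$, use one register for each maximum. This yields a signal equal to $0$ at $t=1$ and to $g(y_{t-1})$ afterwards. Add to it a linear combination of pulses with initial value $y_1$, and use the sum as the signal $y_t$ itself. Then $y_t=g^{t-1}(y_1)$, where the exponent denotes iteration. Applying a second piecewise linear function $\beta$ in the same way gives the signal
$$[y_1,g,\beta]_t=\begin{cases}0&t=1,\\ \beta(g^{t-2}(y_1))&t\ge2.\end{cases}$$

*Step 3: storing and reading bits.* Let $d=\lfloor\log_2(wA)\rfloor$ and $B=2^d$. For $j\in[m]$ and arbitrary digits $e_{j,l}\in\{0,\dots,B-1\}$, set
$$\theta_j=\sum_{l=1}^T2e_{j,l}(2B)^{-l}.$$
Any finite sum $y$ of this form lies in $[0,1)$. If its first digit is $e$, then $2By-2e$ is the sum with that digit removed. In particular $y\in[e/B,\ e/B+1/(2B)]$.

These $B$ closed intervals are disjoint. By linear interpolation between them, there is a function $g$ with at most $2B$ breakpoints that removes the first digit. Likewise, for each $c\in[d]$ there is a function $\beta_c$ with at most $2B$ breakpoints that returns bit $c$ of the first digit. Since $B\le2w(A-1)$, a signal $[y_1,g,\beta_c]$ needs at most $2(4w+3)\le14w$ registers.

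As $n\le mT/w$, we can write $n=n_1n_2$ with powers of two $n_1\le m/w$ and $n_2\le T$. Partition the $mTd$ stored bits into *blocks* of $n$ bits. A block is specified by $n_1$ inputs, $n_2$ consecutive digit positions $l_0+1,\dots,l_0+n_2$, and one bit index $c$.

In the dense case, give the configurations $i<M$ distinct blocks. This is possible because $Mn\le mTd$. In the sparse case, give them all the same block, and let $M\theta_0$ be the index of the row that may be nonzero.

Put $\zeta=H-3-l_0-n_2$, which is nonnegative because $T\le H-3$. For each input $j$ of its block, the machine of configuration $i$ computes the signal
$$o_j=\big[(2B)^{-\zeta}\theta_j,\ g,\ \beta_c\big]-\tfrac12-\big[2,\ y\mapsto y+1,\ y\mapsto(H-n_2-1-y)_+\big]-\big[M\theta_0,\ y\mapsto y,\ y\mapsto|y-i|\big].$$
The last bracket is omitted in the dense case. The last two brackets need two registers each and are shared by all $j$.

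Evaluate $o_j$ at $t=H-l-1$, for $1\le l\le H-2$. The first bracket is always $0$ or $1$.

- Suppose $l>n_2$. Then either $t=1$, or the second bracket equals $l-n_2\ge1$. In both cases $o_{j,t}\le-\frac12$.
- Suppose $l\le n_2$. Then $t\ge2$ and the second bracket vanishes. The factor $(2B)^{-\zeta}$ prepends $\zeta$ zero digits. So the first bracket is bit $c$ of the digit of $\theta_j$ in position $t-1-\zeta=l_0+n_2+1-l$. The third bracket, when present, is $0$ for the selected row and at least $1$ for the others.

Identify the tests $x$ with the pairs $(j,l)$, $l\le n_2$. Distinct tests of a configuration read distinct bits of its block. Therefore every allowed pattern $b$ is realized by some inputs, in the following sense. In configuration $i$, the number $o_{j,H-l-1}$ is positive if $l\le n_2$ and $b_{i,(j,l)}=1$, and it is negative otherwise.

*Step 4: the visible states.* Add an initial state $s_0$, an absorbing state $\top$, and $n_1$ test states, one for each input $j$ of the block. Set $r_c(\top)=1$ and $r_c=0$ elsewhere. Fix $\eta\in(0,\frac12]$. In configuration $i<M$, the transitions are as follows.

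- From $s_0$, every action moves to each test state with probability $1/(2n)$, and otherwise stays in $s_0$.
- From test state $j$, action $1$ leads to $\top$ with probability $1-\eta$. With probability $\eta$, the next state is drawn from $\upsilon+\kappa c_{o_j}$.
- From test state $j$, every other action leads to $\bot$ with probability $1-\eta$. With probability $\eta$, the next state is drawn from $\upsilon$.

In configuration $M$, the state $s_0$ moves to $\top$ with probability $v/(H-1)$ and to $\bot$ otherwise. States that a configuration does not use lead to $\bot$. No transition model depends on the inputs, so the pattern is encoded in $r_o$ alone.

We have used the four states $s_0,\top,\bot,\circ$, together with $2(m+2)$ input states, at most $14wn_1+5$ registers and $n_1$ test states. The total is at most $17m+13\le S$.

Consider test state $j$ at step $h=l+1<H$. By (9), the agent's Q-value of action $1$ exceeds that of the other actions by $\eta\kappa^{H-h}o_{j,H-h}$. So the agent plays action $1$ exactly when $l\le n_2$ and $b_{i,(j,l)}=1$. Ties occur only between identical actions or inside $\mathcal H$, and they do not affect the configurator's return. Playing the optimal action of lowest index is therefore a valid deterministic response.

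Test $x=(j,l)$ is reached with probability
$$q_x=\frac1{2n}\Big(1-\frac1{2n_2}\Big)^{l-1}\in\Big[\frac1{4n},\frac1{2n}\Big].$$
There, action $1$ earns the configurator $(1-\eta)(H-l-1)\in[H/4,H]$ in expectation, and the other actions earn nothing. Hence $V^i=\sum_x\omega_xb_{i,x}$ with $\omega_x\in[H/(16n),H/(2n)]$, and $V^M=v$.

*Step 5: the reduction.* Suppose no transition of probability $\eta$ is taken. Then every observed agent reward is $0$, and the trajectory can be simulated from the feedback of the test problem. So any configurator, even with noiseless reward feedback, yields a learner for the test problem. The two can be coupled so that they agree with probability at least $1-K\eta$. Their expected regrets thus differ by at most $HK^2\eta$. The bounds of Lemma 6.1 do not depend on $\eta$, and letting $\eta\to0$ proves the lemma. ∎

## B.4 Proof of Theorem 4.1

*Upper bound.* The regret never exceeds $HK$. If $K<M$, then $G_0\ge K\log2$, so this suffices. If $K\ge M$, use the better of Theorems 5.1 and 5.2. For deterministic agents, Theorem 5.2 lets us replace $D$ by $\min\{D,MSH\}\lesssim\underline D$.

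*Lower bound.* If $K\le M$, the sparse bound with $n=1$ gives $\mathfrak R^{\rm Rf}\gtrsim HK$. Assume from now on that $K>M$.

Let $n$ be the largest power of two not exceeding $\min\{mT,\ 1+\log_4(K/M)\}$. Then $K\ge M4^{n-1}$, so $n\le K$ and $K2^{-n}\ge Mn/2$. The sparse bound gives
$$\mathfrak R^{\rm Rf}\gtrsim HMn\gtrsim H\min\{G_0,\ MSH\}.\tag{10}$$

Next let $\psi(w)=\min\{M/w,\lfloor\log_2(wA)\rfloor\}$. For $w=1$ we have $\psi(w)\gtrsim\log\min\{A,2^M\}$. For the largest power of two $w$ with $w^2\le\min\{M,m\}$, we have $M/w\ge w$, and so $\psi(w)\ge1+\log_2w\gtrsim\log\min\{M,S\}$. Take the better of these two choices and put $D_1=mT\psi(w)$. Then $D_1\gtrsim\underline D$, and hence $G(\underline D)\lesssim G(D_1)$.

In view of (10), it remains to show that either $G(D_1)\lesssim G_0$ or $\mathfrak R^{\rm Rf}\gtrsim HG(D_1)$.

If $D_1<M$, then $G(D_1)\le M\sqrt{\log(1+K/M)}\lesssim G_0$. Otherwise, let $n$ now be the largest power of two with $Mn\le\min\{D_1,K\}$, and let $L=1+\lfloor\frac13\log(K/(Mn))\rfloor$. Then $Ke^{-3L}\ge e^{-3}Mn$. We also have
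$$G(D_1)\lesssim M\sqrt{nL}.$$
Indeed, if $K\le D_1$, then $G(D_1)\le\sqrt{MK}\le M\sqrt{2n}$. If $K>D_1$, then $Mn\le D_1<2Mn$ and $\log(1+K/D_1)\le4L$.

If $L\le\lceil n/2\rceil$, the dense bound gives $\mathfrak R^{\rm Rf}\gtrsim HM\sqrt{nL}\gtrsim HG(D_1)$. If not, then $n<2L$, and $G(D_1)\lesssim ML\lesssim G_0$.

All the instances used have deterministic agents, so the lower bound also holds for that class. ∎
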